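\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\essinf}{\operatorname{ess\,inf}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}

\begin{document}

\title{Coherence and elicitability by elementary means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk measure is elicitable if it minimizes an expected score, by which its forecasts can then be ranked. Ziegel (2016) proved that the only elicitable law-invariant coherent risk measures are certain expectiles. She deduced this from a structure theorem for the Kusuoka representation of a functional with convex level sets. We give short, independent proofs of both results. The structure theorem follows from one limit and the fact that the mean of a decreasing function lies between its end values. The characterization of expectiles follows directly from the coherence axioms by adding and averaging vectors in $\R^n$, without any representation or separation theorem.
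\end{abstract}

\section{Introduction}\label{sec:intro}

Let $Y$ be a financial position, with profits counted as positive, and let $F_Y^{-1}$ be its quantile function. Its risk is commonly reported as a value at risk or an expected shortfall,
\[
\VaR_\alpha(Y)=-F_Y^{-1}(\alpha),\qquad \ES_\alpha(Y)=-\frac1\alpha\int_0^\alpha F_Y^{-1}(u)\,du .
\]
Each of these lacks a property that the other has. ES is coherent in the sense of \citet{ADEH}, while VaR is not. Quantiles are elicitable, while ES is not \citep{Gneiting}.

The two properties meet in the expectiles of \citet{NP}. Write $x^\pm=\max\{\pm x,0\}$. For $\tau\in(0,1)$, the \emph{$\tau$-expectile} $\mu_\tau(Y)$ is the unique solution $x$ of
\begin{equation}\label{eq:expectile}
\E(Y-x)^-=C\,\E(Y-x)^+,\qquad C=\frac{\tau}{1-\tau}.
\end{equation}
It is elicitable, and $-\mu_\tau$ is coherent for $\tau\le 1/2$ \citep{BKMR}. \citet{Ziegel} showed that no other law-invariant coherent risk measure is elicitable. Her main theorem describes the Kusuoka representation of any coherent functional with convex level sets. To prove it, she derives and solves a functional equation for certain extremal spectral functions, and compares the solutions in pairs to extract the constant $C$. Expectiles then emerge from Kusuoka's theorem, a comparison lemma of \citet{Dana} and a computation with quantile integrals.

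Other routes to expectiles pass through more general theories. \citet{Weber} represents risk measures with convex acceptance and rejection sets as shortfall risks, under regularity assumptions. \citet{BB} build on this under conditions on the scoring function, and \citet{SPWZ} treat continuous functionals through identification functions. \citet{DBBZ} remove Weber's assumptions for convex risk measures. They study continuity under mixtures by duality, construct a loss function from two-point distributions, and obtain the shortfall representation by separating hyperplanes. Recently, \citet[Proposition 5.1]{FGW} showed that in the coherent case convex sublevel sets are already enough.

The proofs given here use convexity of level sets in one way only: an acceptable bet with two outcomes stays acceptable if it is played with probability $\eps$ and cancelled otherwise. Letting $\eps\downarrow0$ identifies the constant $C$ and the extremal spectral functions at the same time. This gives every conclusion of Ziegel's main theorem (Theorem \ref{thm:main}), with no functional equation to solve. Taking $\eps=1/2$ and $\eps=2/n$ instead reduces any position with $n$ equally likely outcomes to a bet on a fair coin. This gives the characterization of expectiles from the axioms alone (Theorem \ref{thm:exp}).

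Sections \ref{sec:elicit} and \ref{sec:risk} fix the terminology. Section \ref{sec:main} states and proves the results, and Section \ref{sec:disc} comments on the scope of the method.

\section{Elicitability}\label{sec:elicit}

All distributions on $\R$ in this paper have compact support, and a \emph{functional} $\nu$ assigns a real number to each of them. We write $\delta_x$ for the point mass at $x$, and $\mathcal P^*$ for the class of distributions supported on at most two points. For $p\in(0,1)$ we put
\[
P_p=p\delta_0+(1-p)\delta_1 .
\]

\begin{defn}
A functional $\nu$ is \emph{elicitable} relative to a class $\mathcal P$ if there is a scoring function $s:\R^2\to[0,\infty)$ such that $\E_P\,s(\nu(P),Y)<\E_P\,s(x,Y)$ whenever $P\in\mathcal P$ and $x\neq\nu(P)$.
\end{defn}

\begin{defn}\label{def:cxls}
A functional $\nu$ has \emph{convex level sets on} $\mathcal P^*$ if $P,Q\in\mathcal P^*$ and $\nu(P)=\nu(Q)=t$ imply $\nu(\eps P+(1-\eps)Q)=t$ for all $\eps\in(0,1)$.
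\end{defn}

The link between the two notions is due to \citet{Osband}. Expected scores are affine in the distribution, so a common minimizer for $P$ and $Q$ is a minimizer for their mixtures. An elicitable functional therefore satisfies the implication in Definition \ref{def:cxls} whenever $P$, $Q$ and the mixture lie in $\mathcal P$.

The essential infimum has convex level sets but is not elicitable relative to $\mathcal P^*$, as \citet{Ziegel} observed. Indeed, a scoring function for it would satisfy $s(1,1)<s(0,1)$. The forecast $1$ would then beat the correct forecast $0$ under $P_p$ for small $p$.

\section{Coherent risk measures}\label{sec:risk}

Positions are bounded random variables on an atomless probability space $(\Omega,\mathcal F,\prob)$. A map $\rho=-\nu$ from positions to $\R$ is a \emph{law-invariant coherent risk measure} if $\nu(Y)$ depends only on the distribution of $Y$, is increasing in $Y$, and satisfies
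\[
\nu(X+Y)\ge\nu(X)+\nu(Y),\qquad \nu(\lambda Y+x)=\lambda\nu(Y)+x\quad(\lambda\ge0,\ x\in\R).
\]
We regard $\nu$ also as a functional of distributions. A position, or its distribution, is \emph{acceptable} if $\nu(Y)\ge0$. The acceptable positions form a convex cone, which contains every position that dominates one of its members.

Let $\mathfrak P$ be the set of probability measures on $[0,1]$, which is compact in the weak topology. Put $U_\alpha=-\ES_\alpha$ for $\alpha\in(0,1]$ and $U_0=\essinf$. For $m\in\mathfrak P$, Fubini's theorem gives
\begin{equation}\label{eq:spectral}
\nu_m(Y):=\int_{[0,1]}U_\alpha(Y)\,m(d\alpha)=\int_0^1g_m(u)F_Y^{-1}(u)\,du+m(\{0\})\essinf Y,
\end{equation}
where $g_m(u)=\int_{[u,1]}\alpha^{-1}\,m(d\alpha)$ for $u\in(0,1]$. The maps $-\nu_m$ are the \emph{spectral risk measures} of \citet{Acerbi}. The \emph{spectral function} $g_m$ is non-negative, decreasing and left-continuous. It has integral $1-m(\{0\})$, it satisfies $g_m(1)=m(\{1\})$, and it determines $m$. We write
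\[
G_m(p)=\int_p^1g_m(u)\,du,\qquad p\in[0,1],
\]
so that $G_m(p)=\nu_m(P_p)\le1-p$ for $p\in(0,1)$.

On a standard probability space, the law-invariant coherent risk measures are exactly the maps $-\inf_{m\in\M}\nu_m$ with $\M\subseteq\mathfrak P$ non-empty and closed \citep{Kusuoka,JST}. This explains the form of Theorem \ref{thm:main}, but none of our proofs depends on it.

\section{Coherence and elicitability}\label{sec:main}

\subsection{Functionals with convex level sets}

We work with the following \emph{dilution condition}:
\begin{equation}\label{eq:D}
P\in\mathcal P^*,\ \nu(P)\ge0\quad\Longrightarrow\quad\nu(\eps P+(1-\eps)\delta_0)\ge0\ \text{ for all }\eps\in(0,1].\tag{D}
\end{equation}
For the functionals of Section \ref{sec:risk}, convex level sets on $\mathcal P^*$ imply \eqref{eq:D}. If $\nu(P)=0$, take $Q=\delta_0$ in Definition \ref{def:cxls}. If $\nu(P)>0$, first shift $P$ to the left by $\nu(P)$, which can only decrease the value of the mixture. By Osband's argument, \eqref{eq:D} also follows from elicitability relative to the distributions supported on at most three points.

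Under the hypothesis of convex level sets, the next result is Theorem 4.1 of \citet{Ziegel}.

\begin{thm}\label{thm:main}
Let $\M\subseteq\mathfrak P$ be non-empty and closed, with $\delta_0\notin\M$. Suppose that $\nu=\inf_{m\in\M}\nu_m$ has convex level sets on $\mathcal P^*$, or merely satisfies \eqref{eq:D}. Then there is a constant $C\in(0,1]$ such that the following hold.
\begin{enumerate}
\item[\rm(i)] Every $m\in\M$ has $m(\{0\})=0$.
\item[\rm(ii)] For every $p\in(0,1)$, the set $\M$ contains
\[
m_p=\frac{p(1-C)\,\delta_p+C\,\delta_1}{p(1-C)+C}.
\]
\item[\rm(iii)] For every $m\in\M$ there is a $q\in(0,1)$ with $G_m\ge G_{m_q}$ on $[0,1]$.
\item[\rm(iv)] For every $m\in\M$ and $p\in[0,1]$,
\[
G_m(p)\ge\frac{C(1-p)}{C(1-p)+p}.
\]
\end{enumerate}
\end{thm}

The proof is in Section \ref{sec:proof}. Its idea is that dilution moves the loss of a two-point distribution to the quantile levels near $0$, and the gain to the levels near $1$. This bounds the ratio $g_m(1)/g_m(0+)$ from below for all $m\in\M$. The measure at which the infimum defining $\nu$ is attained satisfies the reverse bound, simply because its spectral function decreases. Everything follows from the resulting equality.

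\begin{rem}
\citet{Ziegel} writes the domain of $\nu$ as $\mathcal P^*$, but her proof applies the hypothesis to mixtures with three atoms, as Definition \ref{def:cxls} allows. Such mixtures cannot be avoided. For $0<C<1$, take the measure $m$ with spectral function $C/(u+C(1-u))^2$, which appears in her Section 4.3. Then $G_m(p)$ equals the bound in (iv), and by \eqref{eq:expectile} so does $\mu_\tau(P_p)$. Hence $\nu_m$ agrees with $\mu_\tau$ on $\mathcal P^*$ and is elicitable relative to $\mathcal P^*$, although $\M=\{m\}$ violates (ii). For the same reason, the corollaries below refer to three points instead of two.
\end{rem}

\subsection{Spectral risk measures}

\begin{cor}\label{cor:spectral}
If the set $\M$ in Theorem \ref{thm:main} is finite, then $\M=\{\delta_1\}$ and $\nu$ is the mean. In particular, a spectral risk measure that is elicitable relative to the distributions supported on at most three points equals minus the mean.
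\end{cor}

\begin{proof}
For $C<1$ the measures $m_p$ are distinct, so $C=1$. Dividing (iv) by $1-p$ and letting $p\uparrow1$ gives $m(\{1\})=g_m(1)\ge1$ for each $m\in\M$. For the second claim take $\M=\{m\}$. The case $m=\delta_0$ is the essential infimum, which was excluded in Section \ref{sec:elicit}.
\end{proof}

\begin{rem}
For distortion risk measures that need not be coherent, see \citet{KP} and the short proof of \citet{WZ}.
\end{rem}

\subsection{Expectiles}

The next theorem does not rely on Theorem \ref{thm:main} or on spectral functions.

\begin{thm}\label{thm:exp}
Let $-\nu$ be a law-invariant coherent risk measure such that \eqref{eq:D} holds. Then there is a $C\in[0,1]$ such that, for every position $Y$,
\begin{equation}\label{eq:gainloss}
\nu(Y)\ge0\quad\Longleftrightarrow\quad\E Y^-\le C\,\E Y^+ .
\end{equation}
If $C=0$, then $\nu=\essinf$. Otherwise $\nu=\mu_\tau$ with $\tau=C/(1+C)\in(0,1/2]$.
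\end{thm}

\begin{proof}
Split $\Omega$ into $n$ events of probability $1/n$, and identify $y\in\R^n$ with the position that equals $y_i$ on the $i$th event. The acceptable vectors form a convex cone that is invariant under permutations of the coordinates. So an acceptable vector stays acceptable when we \emph{average} a group of coordinates, that is, replace each of them by the mean of the group.

Put $t=\nu(1,0)=\nu(0,1)$. Then $0\le2t\le\nu(1,1)=1$, so $C:=t/(1-t)$ lies in $[0,1]$. For $a,b\ge0$ we have $\nu(a,-b)=(a+b)t-b$, and hence
\begin{equation}\label{eq:coin}
(a,-b)\text{ is acceptable}\quad\Longleftrightarrow\quad b\le Ca .
\end{equation}
We now prove \eqref{eq:gainloss} for $y\in\R^n$. Write $a=\E y^+$ and $b=\E y^-$.

Suppose that $y$ is acceptable. Averaging the positive coordinates, and then the others, changes neither $a$ nor $b$, so we may assume that $y$ takes at most two values. The vector $(y^+,-y^-)\in\R^{2n}$ is a permutation of $(y,0,\dots,0)$, so it is acceptable by \eqref{eq:D} with $\eps=1/2$. Averaging each of its halves shows that $(a,-b)$ is acceptable. Thus $b\le Ca$.

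Conversely, suppose that $b\le Ca$. If $b=0$, then $y\ge0$ is acceptable. Otherwise $Ca>0$ and $n\ge2$. Let $e_1,\dots,e_n$ be the unit vectors. Since $(1,-C)$ is acceptable, \eqref{eq:D} with $\eps=2/n$ shows that $e_i-Ce_j$ is acceptable for $i\ne j$. Therefore so is
\[
y\ \ge\ \frac{b}{Ca}\,y^+-y^-\ =\ \frac1{nCa}\sum_{i\ne j}y_i^+y_j^-\,(e_i-Ce_j).
\]

A general position may be taken to be $Y=F_Y^{-1}(V)$ with $V$ uniform on $(0,1)$. Set $F_Y^{-1}(0)=\essinf Y$. Rounding $V$ down and up to multiples of $1/n$ gives vectors $\underline y\le Y\le\overline y$ with $\E(\overline y-\underline y)\le2\|Y\|_\infty/n$. If $Y$ is acceptable, so is $\overline y$, and $n\to\infty$ gives $\E Y^-\le C\,\E Y^+$. Conversely, assume this inequality. If $C=0$, then $Y\ge0$. If $C>0$, the inequality is strict for $Y+\eta$ whenever $\eta>0$, so it holds for $\underline y+\eta$ when $n$ is large. Hence $\nu(Y)\ge\nu(\underline y)\ge-\eta$, and \eqref{eq:gainloss} follows.

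The last two claims follow from $\nu(Y)=\max\{x:\nu(Y-x)\ge0\}$ and \eqref{eq:expectile}.
\end{proof}

\begin{cor}\label{cor:exp}
Let $\mathcal P$ contain all distributions supported on at most three points. The law-invariant coherent risk measures that are elicitable relative to $\mathcal P$ are exactly the maps $-\mu_\tau$ with $\tau\in(0,1/2]$.
\end{cor}

\begin{proof}
Elicitability implies \eqref{eq:D} and excludes the essential infimum, so Theorem \ref{thm:exp} leaves only these maps. Conversely, for $C\in(0,1]$ the function $\varphi(x)=Cx^+-x^-=\min\{x,Cx\}$ is strictly increasing, positively homogeneous and superadditive. Since $\mu_\tau(Y)$ is the zero of $x\mapsto\E\varphi(Y-x)$, the map $-\mu_\tau$ is coherent. The expectation of the score $s(x,y)=(y-x)\varphi(y-x)$ has derivative $-2\E\varphi(Y-x)$ in $x$, so its only minimizer is $\mu_\tau(Y)$.
\end{proof}

\begin{rem}
Averaging over permutations is the classical way to see that symmetric concave functions are Schur concave. A mixture with $\delta_0$ followed by an averaging step occurs in a preliminary lemma of \citet[Lemma 3.1 of the arXiv version]{DBBZ}. The proof above adds the reduction, in both directions, to the fair coin in \eqref{eq:coin}.

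That a one-sided mixture condition suffices is due to \citet[Proposition 5.1]{FGW}. Their statement imposes it on all pairs of distributions and does not concern the set $\M$. We have seen that statement but not its proof, so our comparisons of methods do not extend to it.
\end{rem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

For $p\in(0,1)$, put
\[
t_p=\nu(P_p)=\inf_{m\in\M}G_m(p)\in[0,1-p],\qquad c_p=\frac{p\,t_p}{(1-p)(1-t_p)}.
\]
The function $\alpha\mapsto U_\alpha(P_p)$ equals $0$ on $[0,p]$ and $1-p/\alpha$ on $[p,1]$. It is continuous and $\M$ is compact, so the infimum is attained at some $n_p\in\M$. If $t_p=0$, then $n_p$ is concentrated on $[0,p]$. This cannot happen for every $p$, since then $n_p\to\delta_0\notin\M$ as $p\downarrow0$. Fix $p_0$ with $t_{p_0}>0$.

The distribution $p\delta_{-t_p}+(1-p)\delta_{1-t_p}$ has value $0$. By \eqref{eq:D} and \eqref{eq:spectral}, all $m\in\M$ and $\eps\in(0,1]$ therefore satisfy
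\begin{equation}\label{eq:diluted}
t_p\Big(m(\{0\})+\int_0^{\eps p}g_m(u)\,du\Big)\le(1-t_p)\int_{1-\eps(1-p)}^1g_m(u)\,du .
\end{equation}
Divide by $\eps$ and let $\eps\downarrow0$. The right side tends to $(1-t_p)(1-p)g_m(1)$, which is finite. For $p=p_0$ this forces $m(\{0\})=0$, which is (i), and $g_m(0+)<\infty$. In particular, $g_m$ has integral $1$ and $g_m(0+)\ge1$. For arbitrary $p$ the limit reads
\begin{equation}\label{eq:ratio}
c_p\,g_m(0+)\le g_m(1),\qquad m\in\M .
\end{equation}

The decreasing function $g=g_{n_p}$ has mean $t_p/(1-p)$ on $(p,1]$ and mean $(1-t_p)/p$ on $(0,p]$. Hence
\begin{equation}\label{eq:reverse}
g(1)\le\frac{t_p}{1-p}=c_p\,\frac{1-t_p}{p}\le c_p\,g(0+),
\end{equation}
and by \eqref{eq:ratio} equality holds throughout. It follows that
\[
c_p=\min_{m\in\M}\frac{g_m(1)}{g_m(0+)}=:C
\]
does not depend on $p$, and that $0<c_{p_0}=C\le1$. Solving $c_p=C$ for $t_p$ gives (iv), the cases $p=0,1$ being clear. Equality in \eqref{eq:reverse} also means that $g$ equals $g(0+)$ on $(0,p]$ and $Cg(0+)$ on $(p,1]$. As $g$ has integral $1$, we get $g(0+)=1/(p(1-C)+C)$. So $g$ is the spectral function of $m_p$, and $m_p=n_p\in\M$. This is (ii).

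For (iii), let $m\in\M$ and $a=g_m(0+)$. If $a=1$, then $G_m(p)=1-p$ and any $q$ will do. If $a>1$, then $Ca\le g_m(1)<1$, so $1/a=q(1-C)+C$ for some $q\in(0,1)$. The function $g_{m_q}$ equals $a$ on $(0,q]$ and $Ca$ on $(q,1]$, while $Ca\le g_m\le a$. Both have integral $1$, so
\[
G_m(p)\ge\max\{1-ap,\ Ca(1-p)\}=G_{m_q}(p),\qquad p\in[0,1].
\]
This completes the proof. \qed

\begin{rem}
The minimizers $n_p$ and inequality \eqref{eq:diluted} come from the proof of \citet{Ziegel}. She also reaches \eqref{eq:ratio}, but only after determining $n_p$ and $C$ by other means. The saving here comes from taking the limit first and pairing it with \eqref{eq:reverse}. The condition $Cg_m(0+)\le g_m(1)$ is the one by which \citet[Theorem 7]{Delbaen} describes the Kusuoka set of an expectile. The constants in Theorems \ref{thm:main} and \ref{thm:exp} agree, since both equal $t_{1/2}/(1-t_{1/2})$.
\end{rem}

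\section{Discussion}\label{sec:disc}

The proofs show why expectiles appear. Averaging gains or losses preserves the ratio $\E Y^-/\E Y^+$, and so do scaling and dilution. Coherence and law invariance allow the first two operations on acceptable positions, and elicitability allows the third. Together with superadditivity, they leave this ratio as the only feature of a position on which its acceptability can depend. In particular, for law-invariant coherent risk measures, condition \eqref{eq:D} is equivalent to convexity of the level sets under all mixtures, although it involves at most three atoms.

Positive homogeneity is essential to both arguments. For risk measures that are only convex, other shortfall risks have convex level sets as well, and their classification in \citet{Weber} and \citet{DBBZ} lies beyond the method used here.

\end{document}
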